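\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Elin}{\mathcal{E}_{\mathrm{lin}}}
\newcommand{\Ebit}{\mathcal{E}_{\mathrm{bit}}}

\title{Partition Diversity in Gradient Coding: The Optimal Compression Error Is Exponential in the Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
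This paper determines how far data replication can reduce the error caused by compressing gradients. Each sample is stored on $r$ of $n$ workers, any $s$ workers may straggle, and the partial gradients are arbitrary vectors of dimension $d$. When each worker sends $B\le d$ bits, we prove that the smallest normalized mean squared error over all placements, all compressors and all decoders is $\Theta\big(((s+d/B)/n)^r\big)$ for every fixed $r$, under mild conditions on $d$ and $B$. The classical rate of distributed mean estimation is thus raised to the power $r$. When each worker sends $d/m$ linear measurements, the smallest error is $\binom{s+m-1}{r}/\binom nr$ up to a factor polynomial in $r$, which extends the exact recovery threshold of Ye and Abbe to every error level. It equals $\binom sr/\binom nr$ once $s\ge30r^2(m+r)$, so that compression is then free. In contrast, on the placements of fractional repetition and binary cyclic codes, every $B$-bit scheme has error $\Omega(d/(nB))$. Our codes use a fixed placement, a shared random seed and a single round, and they make the errors of chunks with different holders orthogonal.
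\end{abstract}

\begin{IEEEkeywords}
Gradient coding, gradient compression, partition diversity, straggler mitigation, distributed mean estimation, minimax error.
\end{IEEEkeywords}

\section{Introduction}\label{Sec_Intro}

In distributed gradient descent, a master needs the sum of many partial gradients at each iteration. The $n$ workers that compute them have limited bandwidth, and some of them do not answer in time. The usual remedy for the first problem is compression. The usual remedy for the second is gradient coding \cite{Tandon}, which stores each part of the data on several workers.

The limits of these remedies are understood in two cases. Without replication or stragglers, messages of $B$ bits allow the mean of $n$ bounded vectors of dimension $d$ to be estimated with squared error of order $d/(nB)$, and at low rates no better \cite{Zhang,Suresh}. With replication $r$, Ye and Abbe \cite{YeAbbe} showed that linear messages of length $d/m$ allow \emph{exact} recovery despite $s$ stragglers if and only if $r\ge s+m$. A twentyfold compression therefore requires at least twenty copies of the data, and most systems operate far below this threshold.

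Below the threshold one has to accept an error. Approximate gradient codes without compression were studied in \cite{Raviv,Charles,Kadhe,Glasgow}; against worst-case stragglers, the guarantee of the expander codes of \cite{Raviv} decays like $1/r$. Munim and Ramamoorthy \cite{Munim} began a systematic study of approximate codes with short messages, with constructions from designs and graphs and a lower bound. Other works quantize or sparsify the coded messages \cite{SongChoi,LiBiased}. Our starting point is the work of Ou-azzou, Kissami and Bergou \cite{BCGC}. They observed that, under compression, it matters how the $s+1$ classes of workers of a binary code partition the data. The classes of the fractional repetition code (FRC) \cite{Tandon} all use one partition, and those of its generalization \cite{GFRC} use two. Their binary cyclic gradient code (BCGC) uses $s+1$ partitions, and choosing among them lowered the compression error in experiments on heterogeneous data. The guarantee proved in \cite{BCGC} is nevertheless the same for all three codes and does not improve with the replication. This leaves open how much can be gained from the diversity of the partitions, and which code obtains that gain.

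We show that the gain is exponential in the replication, and we determine it. Errors are normalized by $\|\g\|^2+\zeta^2$, where $\g$ is the full gradient and $\zeta^2$ is the heterogeneity, as in the analysis of \cite{BCGC}. For messages of $B$ bits and for linear messages of length $d/m$, the optimal errors are respectively
\[
\Theta_r\bigg(\Big(\frac{s+d/B}{n}\Big)^{r}\bigg)
\qquad\text{and}\qquad
\frac{\binom{s+m-1}{r}}{\binom nr}\ \text{ up to a factor polynomial in } r .
\]
For example, storing each sample twice turns the error $d/(nB)$ into $(d/(nB))^2$, up to a constant. This holds even when $B$ is so small that the two holders of a sample together cannot send one bit per coordinate.

The reason is that no individual chunk has to be transmitted accurately. We give each chunk a large random error, whose mean vanishes when the randomness of \emph{any one} of its holders is averaged out. The errors of two chunks are then orthogonal as soon as their sets of holders differ, even in a single worker. The total error is inversely proportional to the number of distinct sets of holders. For a binary code, this is the number of cells in the common refinement of its partitions. It equals $n/r$ for FRC and at most $n$ for BCGC, whereas $r$ partitions can produce $(n/r)^r$ cells.

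We prove the following results.
\begin{itemize}
\item \textbf{Optimal linear compression.} The optimal error of linear messages lies between $1/(4r)$ and $(r+2)^3$ times $\binom{s+m-1}{r}/\binom nr$, for all parameters with $s+m\le n$. If $s\ge30r^2(m+r)$, it is exactly $\binom sr/\binom nr$, which is also optimal for unlimited communication (Theorem~\ref{thm:lin}).
\item \textbf{Optimality among all compressors.} For each fixed $r$, we find the optimal error of $B$-bit messages up to a constant factor. The lower bound allows arbitrary nonlinear encoders and decoders (Theorem~\ref{thm:bit}).
\item \textbf{Comparison with FRC and BCGC.} On their placements, no compressor and no selection rule achieves an error below order $d/(nB)$ (Corollary~\ref{cor:bcgc}). At the same load $s+1$, the optimum is of order $(d/(nB))^{s+1}$ for fixed $s$. Our linear code also replaces the compression factor in the convergence bound of \cite{BCGC} by an exponentially small one (Corollary~\ref{cor:conv}).
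\item \textbf{Number of chunks.} The optimal codes use $\binom nr$ chunks. When $r$ is fixed and $s+m$ is a fixed fraction of $n$, $O(n)$ chunks suffice for the linear bound, for infinitely many $n$ (Theorem~\ref{thm:few}).
\end{itemize}

The error is averaged over a seed drawn at each iteration. The gradients may depend on the placement, but not on the current seed. This is the usual convention for random compressors and is what gradient descent requires. It differs from the criterion of \cite{Raviv,Charles,Kadhe,Glasgow,Munim}, which measures the distance of the decoded coefficients from all ones, and we claim no improvement in that criterion.

Several ingredients come from earlier work. The placement with one chunk for each $r$-set of workers is standard in coded computing \cite{LiCDC}. The orthogonality we use is that of degenerate $U$-statistics \cite{Hoeffding}. Our lower bound combines the dimension count of \cite{YeAbbe} with an averaging over sets of workers, in the spirit of \cite{Sarmasarkar,Munim}. The $B$-bit code borrows the telescoping of multilevel Monte Carlo \cite{Giles} and the random rounding of \cite{QSGD,Suresh}, and its product form can be read as error feedback \cite{Stich} between the holders of a chunk.

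Section~\ref{Sec_Prelim} sets up the model and proves the lower bounds. Section~\ref{Sec_Linear} constructs and analyzes the linear code. Section~\ref{Sec_Bits} treats arbitrary compressors, and Section~\ref{Sec_Conclusion} lists what remains open.

\section{Preliminaries}\label{Sec_Prelim}

Let $[n]:=\{0,\ldots,n-1\}$, with $n\ge2$, and let $1\le r\le n$ be an integer. Vectors are columns, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $X^+$ is the pseudoinverse of $X$.

\subsection{Compressed gradient coding}

A \emph{placement} divides the data into $k$ chunks. Chunk $j$ contains a fraction $w_j>0$ of the data and is stored on a set $Z_j\subseteq[n]$ of \emph{holders}. The \emph{replication} is $\sum_jw_j|Z_j|$. The \emph{complete placement} has $k=\binom nr$ equal chunks, one for each $r$-subset of $[n]$, so that every worker stores a fraction $r/n$ of the data.

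The partial gradient of chunk $j$ is $\g_j\in\R^d$, and the master wants $\g=\sum_j\g_j$. We measure the size of the partial gradients by
\begin{equation}\label{eq:G}
G^2:=\sum_j\frac{\|\g_j\|^2}{w_j}=\|\g\|^2+\zeta^2,
\qquad
\zeta^2:=\sum_j\frac{\|\g_j-w_j\g\|^2}{w_j}.
\end{equation}
For a binary code followed by a $\delta$-contractive compressor, \cite{BCGC} bounds the squared error by $(1-\delta)G^2$. For top-$\kappa$ sparsification with $\kappa=d/m$, this is $(1-1/m)G^2$.

\begin{definition}[Scheme and error]\label{def:scheme}
A \emph{scheme} consists of a deterministic placement, a random seed known to all parties, an encoder for each worker, and a decoder. The message of worker $i$ is a function of the seed and of the $\g_j$ with $i\in Z_j$. The decoder receives the seed, the set $S$ of stragglers and the messages of the workers outside $S$, and it returns $\widehat\g$. The \emph{error} of the scheme is
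\[
\max_{|S|\le s}\ \sup_{G\le1}\ \E\|\widehat\g-\g\|^2 .
\]
We write $\Ebit$ for the infimum of the error over all schemes of replication at most $r$ whose messages have $B$ bits. For an integer $m$ dividing $d$, we write $\Elin$ for the same infimum over the schemes in which, for each seed, every message is a linear function with values in $\R^{d/m}$.
\end{definition}

\noindent The encoders do not know $S$, and the decoder is arbitrary in both cases. Returning $\widehat\g=\mathbf 0$ gives error at most $1$.

\begin{remark}\label{rem:sample}
By the Cauchy--Schwarz inequality, merging chunks cannot increase $G$. The inputs used in our lower bounds can be realized by giving the same gradient to all samples of a chunk. Hence all bounds on the error remain valid if $G$ is computed over individual samples, in which case it does not depend on the placement.
\end{remark}

\subsection{Lower bounds}

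For $A\subseteq[n]$, let $W(A):=\sum_{j:\,Z_j\subseteq A}w_j$ be the fraction of the data that no worker outside $A$ stores. The lower bounds put all the gradient on this part of the data.

\begin{lemma}\label{lem:cut}
Let $A\subseteq[n]$ have size $a\ge s$. On the given placement, every scheme has error at least
\[
W(A)\Big(1-\frac{a-s}{m}\Big)\ \text{ for linear messages},
\qquad
\frac{W(A)}{3}\,4^{-(a-s)B/d}\ \text{ for $B$-bit messages}.
\]
If $a=s$, the error is at least $W(A)$ whatever the messages are.
\end{lemma}

\begin{proof}
Assume $W:=W(A)>0$. For $\|\xi\|\le1$, put $\g_j=w_j\xi/\sqrt W$ if $Z_j\subseteq A$, and $\g_j=\mathbf0$ otherwise. Then $G=\|\xi\|$ and $\g=\sqrt W\xi$. Let $s$ workers of $A$ straggle, so that at most $a-s$ received messages depend on $\xi$. It suffices to bound the average error for a random $\xi$ and a fixed seed.
\begin{enumerate}
\item \emph{Linear messages.} Take $\xi$ uniform on the unit sphere. The messages are determined by $P\xi$, where $P$ is an orthogonal projector of rank at most $(a-s)d/m$. Given $P\xi$, the vector $(I-P)\xi$ has mean zero. So every estimate of $\xi$ has mean squared error at least $\E\|(I-P)\xi\|^2\ge1-(a-s)/m$. When $a=s$, this applies to all messages with $P=0$.
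\item \emph{$B$-bit messages.} Take $\xi$ uniform in the unit ball. An estimate $\widehat\xi$ takes at most $K=2^{(a-s)B}$ values, so $\Pr(\|\widehat\xi-\xi\|\le t)\le Kt^d$. Therefore
\[
\E\|\widehat\xi-\xi\|^2\ge\int_0^{K^{-1/d}}2t(1-Kt^d)\,dt=\frac{d}{d+2}K^{-2/d}\ge\frac13K^{-2/d}.\qedhere
\]
\end{enumerate}
\end{proof}

\noindent No placement can make $W(A)$ small for all sets of a given size.

\begin{lemma}\label{lem:average}
If the replication is at most $r$ and $0\le a\le n$, then some set $A$ of size $a$ satisfies $W(A)\ge\binom ar/\binom nr$.
\end{lemma}

\begin{proof}
A uniformly random $a$-set contains $x$ given points with probability $\phi(x)=\binom ax/\binom nx$. The difference $\phi(x)-\phi(x+1)$ is the probability that it contains these points and misses one further given point. It is nonnegative and nonincreasing in $x$. The piecewise linear interpolation of $\phi$ is thus nonincreasing and convex, and Jensen's inequality gives $\E W(A)=\sum_jw_j\phi(|Z_j|)\ge\phi(r)$.
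\end{proof}

\section{Gradient Coding with Orthogonal Residuals}\label{Sec_Linear}

We now construct the linear code. It applies to any placement with $k$ equal chunks whose sets of holders are distinct and have size $r$. We index each chunk by its set of holders $Z$, so that
\begin{equation}\label{eq:energy}
\sum_Z\|\g_Z\|^2=G^2/k .
\end{equation}

\subsection{The encoding scheme}

Let $\kappa:=d/m$, choose an integer $\mu>r$, and put $D:=\mu\kappa$. The seed consists of matrices $U_i\in\R^{D\times\kappa}$, $i\in[n]$, and $V\in\R^{D\times d}$, all with independent standard Gaussian entries. Statements about their ranks hold almost surely. For $Y\subseteq[n]$, let $Q_Y$ be the orthogonal projector onto the orthogonal complement of the columns of the $U_i$, $i\in Y$. In particular $Q_\emptyset=I$.

\begin{definition}[Residual]\label{def:residual}
The \emph{residual} of an $r$-set $Z$ is the symmetric matrix
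\[
E_Z:=\binom{\mu-1}{r}\sum_{Y\subseteq Z}(-1)^{r-|Y|}\,\frac{\mu}{\mu-|Y|}\,Q_Y .
\]
\end{definition}

\noindent The code rests on three properties. The first lets the holders of a chunk transmit its image under $I-E_Z$, and the other two control what they leave out.

\begin{proposition}\label{prop:residual}
Let $Z$ and $Z'$ be $r$-subsets of $[n]$.
\begin{enumerate}
\item $Q_AE_Z=Q_A$ for every $A\supseteq Z$.
\item For each $i\in Z$, the mean of $E_Z$ over $U_i$, with the other matrices fixed, is zero.
\item $\E[E_{Z'}E_Z]=\binom{\mu-1}{r}I$ if $Z'=Z$, and $\E[E_{Z'}E_Z]=0$ otherwise.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item We have $Q_AQ_Y=Q_A$ for $Y\subseteq A$. The coefficients in Definition~\ref{def:residual} add up to $1$, by the partial fraction identity
\[
\sum_{a=0}^r(-1)^{r-a}\binom ra\frac1{\mu-a}=\frac{r!}{\mu(\mu-1)\cdots(\mu-r)} .
\]
\item Let $Y\subseteq Z\setminus\{i\}$. The matrix $Q_Y-Q_{Y\cup\{i\}}$ projects onto the column space of $Q_YU_i$. This is a uniformly random $\kappa$-dimensional subspace of the range of $Q_Y$, which has dimension $(\mu-|Y|)\kappa$. The mean of the projector over $U_i$ is therefore $Q_Y/(\mu-|Y|)$, that is,
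\[
\E_{U_i}\,\frac{Q_{Y\cup\{i\}}}{\mu-|Y|-1}=\frac{Q_Y}{\mu-|Y|}.
\]
The terms of $E_Z$ indexed by $Y$ and $Y\cup\{i\}$ thus cancel in the mean.
\item By part~(2), $\E[Q_YE_Z]=0$ unless $Z\subseteq Y$. Expanding $E_{Z'}$ gives the claim for $Z'\ne Z$. For $Z'=Z$ only the term $Y=Z$ remains. By part~(1) and $\E Q_Z=\frac{\mu-r}{\mu}I$,
\[
\E E_Z^2=\binom{\mu-1}{r}\frac{\mu}{\mu-r}\,\E[Q_ZE_Z]=\binom{\mu-1}{r}I .\qedhere
\]
\end{enumerate}
\end{proof}

\noindent\textbf{Encoding.} Since $Q_Z(I-E_Z)=0$, there are matrices $B_{i,Z}\in\R^{\kappa\times d}$, determined by the seed, with $(I-E_Z)V=\sum_{i\in Z}U_iB_{i,Z}$. Worker $i$ sends $\y_i:=\sum_{Z\ni i}B_{i,Z}\,\g_Z\in\R^\kappa$. The messages satisfy
\begin{equation}\label{eq:sum}
\sum_{i\in[n]}U_i\y_i=V\g-\sum_ZE_ZV\g_Z .
\end{equation}

\noindent\textbf{Decoding.} Suppose that $\mu\ge s+m+2$. By ignoring some messages, we may assume $|S|=s$. The projector $Q_S$ removes the missing terms from \eqref{eq:sum}, and $Q_SV$ has rank $d$. The master returns the least squares solution $\widehat\g:=(Q_SV)^+Q_S\sum_{i\notin S}U_i\y_i$, so that
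\begin{equation}\label{eq:error}
\g-\widehat\g=(Q_SV)^+Q_S\sum_ZE_ZV\g_Z .
\end{equation}

\begin{example}[No stragglers, $n=100$, $m=20$]\label{ex:simple}
If $s=0$ and $m>r$, one can simply take $\mu=m$, $V=I$ and $\widehat\g=\sum_iU_i\y_i$. By \eqref{eq:energy}, \eqref{eq:sum} and Proposition~\ref{prop:residual}, this estimate is unbiased, and on the complete placement
\[
\E\|\widehat\g-\g\|^2=\frac{\binom{m-1}{r}}{\binom nr}\,G^2
\]
for all gradients. For $n=100$ and messages of length $0.05\,d$, the factor is $0.19$, $0.035$ and $0.006$ for $r=1,2,3$. The numbers of chunks are $100$, $4{,}950$ and $161{,}700$.
\end{example}

\subsection{The optimal error}

To handle stragglers we must control \eqref{eq:error}, in which $V$ appears twice. The next lemma does this.

\begin{lemma}\label{lem:ls}
Let $Q$ be a fixed orthogonal projector of $\R^D$ of rank $D_1=d+\nu$, where $\nu\ge2$. Let $F_1,\ldots,F_d$ be fixed $D\times D$ matrices, and let $v_1,\ldots,v_d$ be the columns of $V$. Then $R:=\E\big\|(QV)^+Q\sum_cF_cv_c\big\|^2$ satisfies
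\begin{align}
R&\le\frac1{\nu-1}\sum_c\|F_c\|_F^2,\label{eq:ls1}\\
R&\le\sum_c\bigg[\Big(\frac{\tr(QF_c)}{D_1}\Big)^2+\frac{d+3}{\nu-1}\cdot\frac{\|F_c\|_F^2}{D_1}\bigg].\label{eq:ls2}
\end{align}
\end{lemma}

\begin{proof}
If $\Gamma$ is a $p\times q$ standard Gaussian matrix with $p\ge q+2$, then $\E\tr(\Gamma^\top\Gamma)^{-1}=q/(p-q-1)$, by the formula for the mean of an inverse Wishart matrix. By rotation invariance, every fixed vector $h$ satisfies
\begin{equation}\label{eq:wishart}
\E\|\Gamma^+h\|^2=\frac{q}{p(p-q-1)}\|h\|^2 .
\end{equation}
\begin{enumerate}
\item \emph{One term.} Consider $R_1:=\E\|(QV)^+QF_1v_1\|^2$, in coordinates where $Q$ keeps the first $D_1$ entries. Let $V_1=[x,\Gamma]$ consist of the first $D_1$ rows of $V$, and write $v_1=(x,x')$. Let $[X,X']$ consist of the first $D_1$ rows of $F_1$, with $X$ square. Since $x'$ is centered and independent of $V_1$, \eqref{eq:wishart} gives
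\[
R_1=\E\|V_1^+Xx\|^2+\frac{d}{\nu-1}\cdot\frac{\|X'\|_F^2}{D_1}.
\]
Put $u=x/\|x\|$ and write $Xu=\alpha u+h$ with $h\perp u$. Write also $\Gamma=ub^\top+\Gamma'$, where the columns of $\Gamma'$ lie in $u^\perp$. Given $x$, the vector $b\in\R^{d-1}$ and the matrix $\Gamma'$, viewed in $u^\perp$, are independent and standard Gaussian. Solving the least squares problem separately along $u$ and in $u^\perp$ gives
\[
V_1^+Xx=\big(\alpha-b^\top(\Gamma')^+h,\ \ \|x\|\,(\Gamma')^+h\big).
\]
By \eqref{eq:wishart}, its squared norm has conditional mean
\[
\alpha^2+(1+\|x\|^2)\frac{d-1}{(D_1-1)(\nu-1)}\|h\|^2 .
\]
The norm $\|x\|$ is independent of $u$, we have $(D_1+1)(d-1)\le(D_1-1)(d+1)$, and $\E(\alpha^2+\|h\|^2)=\|X\|_F^2/D_1$. With $\beta:=\|F_1\|_F^2/D_1$, we obtain
\begin{equation}\label{eq:oneterm}
R_1\le\E\alpha^2+\frac{d+1}{\nu-1}\big(\beta-\E\alpha^2\big),\qquad \E\alpha^2\le\beta .
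\end{equation}
\item \emph{The two bounds.} Both $1$ and $\frac{d+1}{\nu-1}$ are at most $\frac{D_1}{\nu-1}$, so $R_1\le\|F_1\|_F^2/(\nu-1)$. The fourth moments of a uniform unit vector give
\[
\E\alpha^2=\frac{(\tr X)^2+\tr(X^2)+\|X\|_F^2}{D_1(D_1+2)}\le\Big(\frac{\tr(QF_1)}{D_1}\Big)^2+\frac{2\beta}{\nu-1}.
\]
With \eqref{eq:oneterm}, this bounds $R_1$ by the first summand of \eqref{eq:ls2}. The other columns are treated in the same way.
\item \emph{Cross terms.} The inner product of the terms $c\ne c'$ equals $v_c^\top F_c^\top(QVV^\top Q)^+F_{c'}v_{c'}$. It is integrable by step~1, and it changes sign when $v_c$ is replaced by $-v_c$. Hence its mean is zero.\qedhere
\end{enumerate}
\end{proof}

\noindent It follows that the error is inversely proportional to the number of distinct sets of holders.

\begin{proposition}\label{prop:general}
Let $\mu>r$ and $\mu\ge s+m+2$. For all gradients and every $S$ with $|S|\le s$,
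\[
\E\|\widehat\g-\g\|^2\le\frac{\mu}{\mu-s-m-1}\binom{\mu-1}{r}\frac{G^2}{k}.
\]
\end{proposition}

\begin{proof}
Let $\g_Z(c)$ be coordinate $c$ of $\g_Z$, and put $F_c:=\sum_Z\g_Z(c)E_Z$. Then $\sum_ZE_ZV\g_Z=\sum_cF_cv_c$, and Proposition~\ref{prop:residual} gives
\begin{equation}\label{eq:frob}
\E\|F_c\|_F^2=D\binom{\mu-1}{r}\sum_Z\g_Z(c)^2 .
\end{equation}
Condition on the $U_i$ and apply \eqref{eq:ls1} to \eqref{eq:error}, with $\nu=(\mu-s-m)\kappa$. Since $D/(\nu-1)\le\mu/(\mu-s-m-1)$, the claim follows from \eqref{eq:frob} and \eqref{eq:energy}.
\end{proof}

\noindent We can now state the first main result. Its upper bounds are attained on the complete placement when $s+m>r$, with a linear decoder, so they scale with $G^2$ for all gradients.

\begin{theorem}[Optimal linear compression]\label{thm:lin}
Let $s+m\le n$, let $d$ be any multiple of $m$, and put $\Phi:=\binom{s+m-1}{r}/\binom nr$.
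\begin{enumerate}
\item We have
\[
\frac{\Phi}{4r}\le\Elin\le(r+2)^3\,\Phi .
\]
If $s+m\ge2r$, the factor $(r+2)^3$ can be replaced by $24r$.
\item If $s\ge30r^2(m+r)$, then
\[
\Elin=\binom sr\Big/\binom nr ,
\]
and no scheme of replication at most $r$ has a smaller error, even with unlimited communication.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (1).} If $s+m\le r$, then $\Phi=0$, and the code of Ye and Abbe \cite{YeAbbe} recovers $\g$ exactly with replication $s+m$. Assume $s+m>r$.
\begin{enumerate}
\item \emph{Lower bound.} Let $b=\lceil m/(2r)\rceil$ and $a=s+m-b$. Lemmas~\ref{lem:cut} and~\ref{lem:average} give $\Elin\ge\frac bm\binom ar/\binom nr$. The ratio $\binom ar/\binom{s+m-1}{r}$ is the probability that a random $r$-subset of $[s+m-1]$ avoids $b-1$ given points. Since $b-1\le(m-1)/(2r)$, the union bound shows that it is at least $1/2$. Finally $b/m\ge1/(2r)$.
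\item \emph{Upper bound.} Let $f=\lfloor(s+m)/r\rfloor\ge1$. Apply Proposition~\ref{prop:general} with $k=\binom nr$ and $\mu=s+m+f+1$. Since $s+m\le(f+1)r-1$, the first factor is $\mu/f\le2r+1$. Moreover
\[
\binom{\mu-1}{r}\Big/\binom{s+m-1}{r}=\prod_{x=s+m}^{s+m+f}\frac{x}{x-r}.
\]
If $f\ge2$, the product is at most $(f/(f-1))^{f+1}\le8$, and $8(2r+1)\le24r\le(r+2)^3$. If $f=1$, it is at most $(r+1)(r+2)/2$, and the total factor is again at most $(r+2)^3$.
\end{enumerate}

\textit{Part (2).} The lower bound is the case $a=s$ of Lemmas~\ref{lem:cut} and~\ref{lem:average}. For the upper bound, let $t=\lfloor s/r\rfloor\ge30r(m+r)$ and $\mu=s+t$. Then $D_1=t\kappa$ and $\nu=(t-m)\kappa$.
\begin{enumerate}
\item \emph{Lost chunks.} If $Z\subseteq S$, then $Q_SE_Z=Q_S$, so chunk $Z$ contributes exactly $\g_Z$ to \eqref{eq:error}. If $Z\not\subseteq S$, its contribution has mean zero, as we see by averaging over $U_i$ for some $i\in Z\setminus S$. Hence
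\begin{equation}\label{eq:split}
\E\|\widehat\g-\g\|^2=\Big\|\sum_{Z\subseteq S}\g_Z\Big\|^2+R'\le\binom sr\sum_{Z\subseteq S}\|\g_Z\|^2+R',
\end{equation}
where $R'$ is the mean squared norm of the total contribution of the chunks $Z\not\subseteq S$. We bound $R'$ by \eqref{eq:ls2}, with $F_c=\sum_{Z\not\subseteq S}\g_Z(c)E_Z$.
\item \emph{The trace term.} Fix $c$. For nonempty $Y\subseteq[n]\setminus S$ with $|Y|\le r$, define the following sums over the chunks with $Z\setminus S=Y$:
\[
F^Y:=\sum\g_Z(c)E_Z,\qquad \gamma_Y:=\sum\g_Z(c),\qquad\sigma_Y:=\sum\g_Z(c)^2 .
\]
The variables $\tr(Q_SF^Y)$ are pairwise orthogonal, by averaging over a $U_i$ with $i$ in only one of the two sets. The projector $Q_S-Q_{S\cup Y}$ has rank at most $r\kappa$, and $Q_{S\cup Y}F^Y=\gamma_YQ_{S\cup Y}$. Therefore
\[
|\tr(Q_SF^Y)|\le D_1|\gamma_Y|+\sqrt{r\kappa}\,\|F^Y\|_F .
\]
The sums have $\binom{s}{r-|Y|}\le\binom{s}{r-1}$ terms, so $\gamma_Y^2\le\binom s{r-1}\sigma_Y$. Using \eqref{eq:frob} for $F^Y$, we get
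\[
\E\Big(\frac{\tr(Q_SF_c)}{D_1}\Big)^2\le\bigg[2\binom s{r-1}+\frac{2r\mu}{t^2}\binom{\mu-1}r\bigg]\sum_Y\sigma_Y .
\]
\item \emph{Conclusion.} By step~2, \eqref{eq:ls2} and \eqref{eq:frob}, we have $R'\le K\sum_{Z\not\subseteq S}\|\g_Z\|^2$, where
\[
K=2\binom s{r-1}+\frac\mu t\cdot\frac{2r+m+3}{t-m-1}\binom{\mu-1}{r}.
\]
Here $\mu/t\le3r$, $2r+m+3\le3(m+r)$ and $t-m-1\ge29r(m+r)$. Since $r(t-1)\le s-r$, we also have $\binom{\mu-1}r/\binom sr\le(1+1/r)^r\le e$. As $s\ge60r$, it follows that
\[
K\Big/\binom sr\le\frac{2r}{s-r+1}+\frac{9e}{29}\le\frac2{59}+\frac{9e}{29}<1 .
\]
Thus \eqref{eq:split} is at most $\binom sr\sum_Z\|\g_Z\|^2=\binom srG^2/\binom nr$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}\label{rem:necessary}
Neither the seed nor a condition on $s$ in part~(2) can be dropped.
\begin{enumerate}
\item If $r\le s+1<mr$, then Lemmas~\ref{lem:cut} and~\ref{lem:average} with $a=s+1$ give $\Elin>\binom sr/\binom nr$. For fixed $r$, the condition in part~(2) therefore has the right order in $m$.
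\item Deterministic linear encoders have error at least $1-r/m$. To see this, let $r<m$, and let $\Pi_j$ project onto the common kernel of the maps applied to $\g_j$ by its holders. Then $\tr\Pi_j\ge d(1-|Z_j|/m)$, so some unit vector $u$ has $\lambda:=\sum_jw_j\|\Pi_ju\|^2\ge1-r/m$. The input $\g_j=w_j\Pi_ju/\sqrt\lambda$ and its negative have $G=1$, give zero messages, and satisfy $\langle\g,u\rangle=\pm\sqrt\lambda$.
\end{enumerate}
\end{remark}

\subsection{Comparison with FRC and BCGC}

When $(s+1)\mid n$, FRC and BCGC both have $n$ equal chunks and replication $s+1$. In FRC, each of $n/(s+1)$ disjoint groups of $s+1$ consecutive workers shares $s+1$ chunks. In BCGC, chunk $j$ is held by the workers $j-s,\ldots,j$ modulo $n$. These placements limit the accuracy of every code that uses them.

\begin{corollary}\label{cor:bcgc}
Let $(s+1)\mid n$. On the placement of FRC or of BCGC, every scheme with linear messages has error at least $\lfloor m/2\rfloor/(2n)$ if $s+m\le n$. Every scheme with $B$-bit messages has error at least $\lfloor d/B\rfloor/(12n)$ if $s+d/B\le n$.
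\end{corollary}

\begin{proof}
In both placements, $W([a])\ge(a-s)/n$ for $s\le a\le n$. Apply Lemma~\ref{lem:cut} with $a-s=\lfloor m/2\rfloor$ and with $a-s=\lfloor d/B\rfloor$.
\end{proof}

\noindent The smaller error of Theorem~\ref{thm:lin} carries over to training. The next statement is the convergence bound of \cite{BCGC}, with the same proof, and with $\varepsilon$ in place of the factor $1-\delta=1-1/m$ of top-$\kappa$ sparsification.

\begin{corollary}\label{cor:conv}
Let $r<s+m\le n$ and $\varepsilon:=(r+2)^3\Phi$. Let the loss $L$ be $\rho$-smooth and bounded below by $L^*$. Suppose that, on the complete placement, $\zeta^2\le\zeta_*^2+M\|\g\|^2$ at every point, with $\varepsilon(1+M)<1$. Run $\boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\gamma\widehat\g$ with $0<\gamma\le1/\rho$, using the code of Theorem~\ref{thm:lin}(1) and a new seed in each round. The stragglers may depend on the past, but not on the current seed. Then
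\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla L(\boldsymbol\beta_t)\|^2
\le\frac{1}{1-\varepsilon(1+M)}\bigg(\frac{2(L(\boldsymbol\beta_0)-L^*)}{\gamma T}+\varepsilon\zeta_*^2\bigg).
\]
\end{corollary}

\begin{proof}
Smoothness and $\gamma\rho\le1$ give $L(\boldsymbol\beta_{t+1})\le L(\boldsymbol\beta_t)-\frac\gamma2(\|\g\|^2-\|\widehat\g-\g\|^2)$, where $\g=\nabla L(\boldsymbol\beta_t)$. Given the past, $\E\|\widehat\g-\g\|^2\le\varepsilon(1+M)\|\g\|^2+\varepsilon\zeta_*^2$ by \eqref{eq:G}. Take expectations and sum over $t$.
\end{proof}

\subsection{Reducing the number of chunks}

The complete placement has many more chunks than FRC or BCGC. When $s+m$ is a fixed fraction of $n$, it can be replaced by a sparse placement. We use the double samplers that Dinur and Kaufman \cite{DK} obtained from Ramanujan complexes \cite{LSV}; see also \cite[Th.~2.12 and Sec.~6]{DHKLT} for their regularity.

\begin{proposition}[{\cite{DK,DHKLT}}]\label{prop:sampler}
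For all integers $\ell>r\ge1$, there is a constant $C$ with the following property. For infinitely many $n$, there is a multiset $\mathcal T$ of at most $Cn$ subsets of $[n]$ of size $\ell$, covering all points equally often, such that
\[
\Var\big(\E[f(Z)\mid T]\big)\le\frac{2r}{\ell}\,\E f(Z)^2
\]
for every real function $f$. Here $T$ is uniform in $\mathcal T$, and $Z$ is a uniform $r$-subset of $T$.
\end{proposition}

\begin{theorem}[Linearly many chunks]\label{thm:few}
Fix $r$ and $\theta\in(0,1]$. For infinitely many $n$, there is a placement with $O_{r,\theta}(n)$ chunks, in which each worker stores a fraction $r/n$ of the data, with the following property. Whenever $s+m\le\theta n$ and $d$ is a multiple of a suitable integer, it carries a scheme with linear messages of length at most $d/m$ and error at most $81r\theta^r$.
\end{theorem}

\begin{proof}
Choose $\ell\ge2r/\theta$ so large that $4r/\ell+8r^3/(\ell\theta^2)\le\theta^r$, and take $\mathcal T$, $T$ and $Z$ from Proposition~\ref{prop:sampler}. For each possible value $z$ of $Z$, create a chunk with holders $z$ and weight $w_z=\Pr(Z=z)$. There are at most $\binom\ell r|\mathcal T|$ chunks, and each worker stores a fraction $r/n$. With $f(z):=\g_z/w_z$, we have $\E f(Z)=\g$ and $\E\|f(Z)\|^2=G^2$.

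Put $\theta'=\theta(1+1/(2r))$. If $\theta'>1$, then $81r\theta^r>1$ and the master returns $\mathbf0$. Otherwise let $m'=\lceil m\ell/n\rceil$ and $s'=\lceil\theta'\ell\rceil-m'$. Then
\[
2r\le s'+m'\le\ell,\qquad s'+m'-1\le\theta'\ell,\qquad s'+1>\ell\Big(\frac sn+\frac\theta{2r}\Big).
\]
\begin{enumerate}
\item \emph{The scheme.} Divide the coordinates into $|\mathcal T|$ equal blocks of length divisible by $m'$, and match the blocks to the members of $\mathcal T$ by a uniformly random bijection. On the block matched to $T$, the workers of $T$ run the code of Theorem~\ref{thm:lin}(1) with parameters $(\ell,r,s',m')$, on the inputs $f(z)/\binom\ell r$, $z\subseteq T$. If $|T\cap S|>s'$, the master returns zero on this block. Each worker sends $d\ell/(nm')\le d/m$ numbers.
\item \emph{Failures.} Apply Proposition~\ref{prop:sampler} to $|Z\cap S|/r$, whose conditional mean is $|T\cap S|/\ell$ and whose mean is at most $s/n$. Chebyshev's inequality gives $\Pr(|T\cap S|>s')\le8r^3/(\ell\theta^2)$.
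\item \emph{The error.} On a block without failure, the inner code estimates $\E[f(Z)\mid T]$. Its mean squared error is at most $24r(\theta')^r\le40r\theta^r$ times $\E[\|f(Z)\|^2\mid T]$, with $f$ restricted to the block. Each block is matched to a uniform $T$. We apply Proposition~\ref{prop:sampler} to each coordinate of $f$, use $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$, and sum over the blocks:
\[
\E\|\widehat\g-\g\|^2\le\Big(80r\theta^r+\frac{4r}\ell\Big)G^2+\frac{8r^3}{\ell\theta^2}\|\g\|^2\le81r\theta^rG^2 .\qedhere
\]
\end{enumerate}
\end{proof}

\section{Optimality among arbitrary compressors}\label{Sec_Bits}

Top-$\kappa$ sparsification and quantization are not linear, so we now allow any encoder that produces $B$ bits. A new difficulty appears. A rounding error depends on all the data of the worker that commits it, and no other worker can compute and cancel it. Rounding every transmitted number to the final accuracy $\varepsilon$ would cost a factor $\log(1/\varepsilon)$ in communication.

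We avoid this loss by sparsifying at a geometric sequence of rates and sending the differences between consecutive levels. The levels with many entries then have small energy, and a number of bits proportional to $r$ per entry suffices on average.

\subsection{Multilevel sparsification}

We use the complete placement. Let $D\ge2n$ and $H$ be integers such that $\omega:=D/2^H$ lies in $[1,n]$, and let $V:\R^d\to\R^D$ now be a fixed linear isometry. Put $\omega_h:=D/2^h$, and let $h_0$ be the least integer with $\omega_{h_0}\le n$. Then $1\le h_0\le H$.

For $i\in[n]$ and $h_0\le h\le H$, the seed provides independent uniformly random sets $J_{i,h}\subseteq[D]$ of size $2^h$. Let $P_{i,h}$ be the diagonal matrix with entries $\omega_h$ on $J_{i,h}$ and $0$ elsewhere, and put $P_{i,h_0-1}:=0$. The matrices $R_{i,h}:=I-P_{i,h}$ commute, and
\begin{equation}\label{eq:sparse}
\E R_{i,h}=0,\qquad\E R_{i,h}^2=(\omega_h-1)I\qquad(h_0\le h\le H).
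\end{equation}
For $h_0\le h\le H$, worker $i$ computes
\begin{equation}\label{eq:level}
\y_{i,h}:=(P_{i,h}-P_{i,h-1})\sum_{Z\ni i}\ \prod_{\substack{j\in Z\\ j<i}}R_{j,h}\prod_{\substack{j\in Z\\ j>i}}R_{j,h-1}\ V\g_Z .
\end{equation}
This vector is supported on $J_{i,h}\cup J_{i,h-1}$, where $J_{i,h_0-1}:=\emptyset$. That set has at most $2^{h+1}$ elements and is known to the master.

\begin{lemma}\label{lem:levels}
Let $G\le1$. Then
\[
\E\Big\|V\g-\sum_{i,h}\y_{i,h}\Big\|^2\le\frac{\omega^r}{k},
\qquad
\sum_i\E\|\y_{i,h}\|^2\le\frac{2r\,\omega_{h-1}^r}{k},
\qquad
\|\y_{i,h}\|\le n^r .
\]
\end{lemma}

\begin{proof}
\begin{enumerate}
\item \emph{The sum.} We have $P_{i,h}-P_{i,h-1}=R_{i,h-1}-R_{i,h}$. The matrices applied to $V\g_Z$ in \eqref{eq:level} therefore telescope over $i\in Z$, with sum $\prod_{j\in Z}R_{j,h-1}-\prod_{j\in Z}R_{j,h}$. Summing over $h$ gives
\[
V\g-\sum_{i,h}\y_{i,h}=\sum_Z\prod_{j\in Z}R_{j,H}\,V\g_Z .
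\]
By \eqref{eq:sparse} and independence, the terms are orthogonal and have mean squared norms $(\omega-1)^r\|\g_Z\|^2$. Now use \eqref{eq:energy}.
\item \emph{Levels $h>h_0$.} The terms of \eqref{eq:level} for $Z\ne Z'$ are orthogonal, because a worker in $Z\setminus Z'$ contributes an independent centered factor. Also $\E(P_{i,h}-P_{i,h-1})^2=(\omega_h+\omega_{h-1}-2)I$. Hence $\E\|\y_{i,h}\|^2\le2\omega_{h-1}^r\sum_{Z\ni i}\|\g_Z\|^2$. In the sum over $i$, each chunk is counted $r$ times.
\item \emph{Level $h_0$.} Here the factors with $j>i$ are identities. Group the chunks $Z\ni i$ according to $Y=Z\cap\{0,\ldots,i\}$. Different groups give orthogonal terms. A group has at most $n^{r-|Y|}$ chunks and $|Y|$ independent random factors, each of second moment at most $\omega_{h_0}\le n$. The Cauchy--Schwarz inequality within each group gives $\E\|\y_{i,h_0}\|^2\le n^r\sum_{Z\ni i}\|\g_Z\|^2$, and $n<\omega_{h_0-1}$.
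\item \emph{The uniform bound.} Each of the $r$ diagonal factors in \eqref{eq:level} has operator norm at most $n$, and $\sum_Z\|\g_Z\|\le G\le1$.\qedhere
\end{enumerate}
\end{proof}

\noindent\textbf{Rounding.} Worker $i$ computes
\[
\lambda_i^2:=\sum_{h=h_0}^H4^{-r(H-h+1)}\|\y_{i,h}\|^2
\]
and the least power of two $\Lambda_i\ge\max\{\lambda_i,n^{-r}\}$. It rounds each entry of each $\y_{i,h}$ to one of the two nearest multiples of $\Delta_i:=2^{-H/2}\Lambda_i$, independently and without bias. Its message consists of $\Lambda_i$ and the rounded vectors $\widetilde\y_{i,h}$.

\begin{lemma}\label{lem:round}
Let $G\le1$. Each message can be described with at most $48r2^H+4r\log_2n$ bits, and
\[
\E\Big\|V\g-\sum_{i,h}\widetilde\y_{i,h}\Big\|^2\le\frac{13r\,\omega^r}{k}.
\]
\end{lemma}

\begin{proof}
Write $q=H-h+1\ge1$, so that $\omega_{h-1}=2^q\omega$.
\begin{enumerate}
\item \emph{Error.} Worker $i$ rounds at most $2^{H+2}$ entries, each with variance at most $\Delta_i^2/4$. Its total rounding variance is at most $\Lambda_i^2\le4\lambda_i^2+4n^{-2r}$. By Lemma~\ref{lem:levels},
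\[
\sum_i\E\lambda_i^2\le\frac{2r\omega^r}{k}\sum_{q\ge1}2^{-rq}\le\frac{2r\omega^r}k .
\]
Given the $\y_{i,h}$, the rounding errors are independent and centered. The total error is therefore at most $(1+8r)\omega^r/k+4n^{1-2r}$. The claim follows from $n^{1-2r}\le1/k$ and $\omega\ge1$.
\item \emph{Length.} Let $p=2^{h+1}=2^{H+2-q}$. On its known support, padded with zeros, $\widetilde\y_{i,h}/\Delta_i$ is a vector of $\mathbb Z^p$. Since $\|\y_{i,h}\|\le2^{rq}\Lambda_i$, its $\ell_1$ norm is at most
\[
\sqrt p\,2^{rq}2^{H/2}+p=p\,\big(2^{rq+q/2-1}+1\big)\le pA,\qquad A:=4^{rq}.
\]
There are at most $2^p\binom{pA+p}{p}\le(16A)^p$ such vectors, so $p(2rq+4)\le6rqp$ bits suffice. The sum over $q\ge1$ is $48r2^H$. Finally $\lambda_i\le n^r$ by Lemma~\ref{lem:levels}. So $\Lambda_i$ takes at most $2r\log_2n+2$ values, and $4r\log_2n$ bits suffice for it.\qedhere
\end{enumerate}
\end{proof}

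\subsection{The optimal error}

Stragglers erase the coordinates that they should have contributed to. To recover from these erasures, we choose $V$ by Kashin's theorem \cite{Kashin}: there is an absolute constant $c_0\in(0,1]$ such that, whenever $D\ge2d$, some linear isometry $V:\R^d\to\R^D$ satisfies
\begin{equation}\label{eq:kashin}
\|Vx\|_1\ge c_0\sqrt D\,\|x\|\qquad\text{for all }x\in\R^d .
\end{equation}
This gives the second main result.

\begin{theorem}[Optimal error of $B$-bit messages]\label{thm:bit}
There is an absolute constant $C$ with the following property. Suppose that $d\ge n$, that $100r\log_2n\le B\le d$, and that
\[
\theta:=\frac{s+rd/B}{n}\le1 .
\]
Then
\[
\Big(\frac{\theta}{66}\Big)^r\le\Ebit\le(Cr\theta)^r .
\]
In particular, $\Ebit=\Theta_r\big(((s+d/B)/n)^r\big)$. The upper bound holds even if the stragglers are chosen after seeing the seed and all the messages.
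\end{theorem}

\begin{proof}
\begin{enumerate}
\item \emph{Lower bound.} Let $a=s+\lfloor rd/B\rfloor$. Then $r\le a\le n$ and $a\ge\theta n/2$. We have $\binom ar\ge(a/r)^r$ and $\binom nr\le(en/r)^r$. Lemmas~\ref{lem:cut} and~\ref{lem:average} give
\[
\Ebit\ge\frac13\Big(\frac{a}{en}\Big)^r4^{-r}\ge\frac13\Big(\frac\theta{8e}\Big)^r\ge\Big(\frac\theta{66}\Big)^r .
\]
\item \emph{Parameters.} Choose $H$ with $B/(100r)<2^H\le B/(50r)$. Put $D=2d+\lceil8c_0^{-2}\rceil s2^H$, and take $V$ as in \eqref{eq:kashin}. Then $D\ge2n$ and $1\le\omega\le C_0\theta n$ for an absolute constant $C_0$. If $\omega>n$, then $C_0\theta>1$ and the master returns $\mathbf0$. Otherwise the workers use the scheme above. By Lemma~\ref{lem:round}, each sends at most $0.96B+0.04B=B$ bits.
\item \emph{Decoding.} Let $J$ be the union of the sets $J_{i,h}$ with $i\in S$. Then $|J|\le s2^{H+1}\le c_0^2D/4$. Let $Q$ set the coordinates in $J$ to zero. By \eqref{eq:kashin},
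\[
\|QVx\|\ge\frac{\|QVx\|_1}{\sqrt D}\ge\frac{c_0\sqrt D-\sqrt{|J|}}{\sqrt D}\,\|x\|\ge\frac{c_0}2\|x\| .
\]
The master returns $\widehat\g=(QV)^+Q\sum_{i\notin S}\sum_h\widetilde\y_{i,h}$. Since $Q\widetilde\y_{i,h}=\mathbf0$ for $i\in S$, we have
\[
\|\widehat\g-\g\|\le\frac2{c_0}\Big\|V\g-\sum_{i\in[n]}\sum_h\widetilde\y_{i,h}\Big\|
\]
for all $S$ with $|S|\le s$ simultaneously.
\item \emph{Error.} By Lemma~\ref{lem:round} and $k\ge(n/r)^r$,
\[
\E\max_{|S|\le s}\|\widehat\g-\g\|^2\le\frac{52r}{c_0^2}\,(C_0r\theta)^r\le(Cr\theta)^r .\qedhere
\]
\end{enumerate}
\end{proof}

\noindent In the range of the theorem and without stragglers, error $\varepsilon$ thus costs $nB=\Theta_r(d\,\varepsilon^{-1/r})$ bits in total, compared with $\Theta(d/\varepsilon)$ without replication.

\begin{remark}[Optimal partitions for a binary code]\label{rem:classes}
The upper bound uses only that the chunks are equal, that their sets of holders are distinct $r$-sets, and that $k\ge(n/r)^r$. Let $n=r\ell$, index the chunks by $[\ell]^r$, and give worker $(a,b)\in[r]\times[\ell]$ the chunks whose index at position $a$ equals $b$. Then $k=(n/r)^r$, and each of the $r$ classes $\{a\}\times[\ell]$ partitions the data. For $r=s+1$, this is a binary gradient code with the load of FRC and BCGC, and without compression it is decoded exactly by summing a complete class. With $B$-bit messages and fixed $s$, the same placement supports the optimal error $\Theta((d/(nB))^{s+1})$. By Corollary~\ref{cor:bcgc}, those of FRC and BCGC support no error below order $d/(nB)$.
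\end{remark}

\section{Conclusion}\label{Sec_Conclusion}

Diverse partitions make the compression error decay exponentially in the replication, for worst-case gradients and stragglers. We determined the optimal error up to a factor polynomial in $r$ for linear messages, exactly when the stragglers dominate, and up to a constant for arbitrary compressors at fixed $r$. Three questions remain. The two bounds of Theorem~\ref{thm:bit} differ by a factor $O(r)$ in the base of the exponential. The exact value of $\Elin$ is unknown when $s$ is small compared with $m$. Finally, the constant in Theorem~\ref{thm:few} is very large, and we have not evaluated the codes experimentally; the best error for a prescribed number of chunks is the question most relevant to practice.

\end{document}
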